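# Density estimation from many small strata with unknown stepwise size bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density on $[0,1]$ is observed through $M$ strata of $n$ observations each. Every stratum has its own unknown biasing function, a step function with at most $K$ jumps, bounded above and away from zero. Let $K$ be fixed and let the log-density lie in a Hölder ball of order $s$. With $n$ fixed and $M\to\infty$, we prove that uniformly consistent estimation is possible if and only if $n\ge K+1$ for nondecreasing biasing functions, and if and only if $n\ge 2K+1$ for arbitrary ones. In the nondecreasing case, with $n\ge K+1$ and $M\ge\log^2 n$, the minimax $\mathcal L_p$ rate is $(nM^{1/(K+1)})^{-s/(2s+1)}$ up to a logarithmic factor. If moreover $n$ is fixed and $s>1$, the rate is exactly $(\log M/M)^{s/((2s+1)(K+1))}$.

*Key words:* Size-biased data; Unknown biasing function; Incidental parameters; Identifiability; Minimax rate.

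## 1 Introduction

In a stratified size-biased sample, the observations of stratum $m$ have density

$$f_m^Y(y)=\frac{g_m(y)f(y)}{\mu_m},\qquad \mu_m=\int g_mf,\qquad m=1,\dots,M, \tag{1}$$

and the target is the common density $f$. Ramírez and Vidakovic (2010) proposed a wavelet estimator of $f$ when the biasing functions $g_m$ are known. Their Example 4 pairs a smooth density with a discontinuous biasing function. Their Example 5 recovers the other biasing functions when one is known. In their study of blood alcohol levels none is known, and the functions are chosen subjectively.

These examples suggest a question. Suppose that each stratum is biased by size classes, with cut points and weights of its own. One may think of many police districts, each recording drivers more readily above some local threshold, and each contributing a handful of cases. Can $f$ be recovered if no biasing function is known and every stratum is too small to reveal its jumps? Pooling does not help directly, because an average of many step functions can be smooth, and is then confounded with $f$. The $g_m$ are incidental parameters in the sense of Neyman and Scott (1948).

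For known biasing functions the theory is well developed. Vardi (1985) and Gill et al. (1988) treat several samples, Efromovich (2004) obtains sharp minimax results for the density, and Montoril et al. (2021) study further wavelet estimators. Work on unknown biasing functions relies on other information. Gilbert et al. (1999) use parametric weights, and Lloyd and Jones (2000) use two samples from the same finite population. Step weights are standard in meta-analysis (Dear and Begg, 1992; Hedges, 1992), where the underlying law is taken to be normal. Pein (2021) separates a step function from a smooth one in a single long regression series. To our knowledge, no earlier result gives consistent nonparametric estimation of $f$ from strata of bounded size, each with its own unknown cut points.

Two other lines of work are close in spirit. Vandermeulen and Scott (2019) show that a mixture of $k$ arbitrary distributions is identified from groups of $2k-1$ observations, and in general not from smaller groups. Their theorem does not apply here, since our strata mix a continuum of distributions and only the number of jumps is bounded. In the Gaussian location model with shifted outliers, one-sided shifts (Carpentier et al., 2021) are logarithmically easier than two-sided ones (Kotekal and Gao, 2024). We find a stronger contrast, which affects identifiability itself.

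For a Hölder-smooth log-density and bounded step weights with at most $K$ jumps, we determine the smallest stratum size that permits consistent estimation. It is $K+1$ for nondecreasing weights and $2K+1$ for arbitrary ones. For nondecreasing weights we also find the minimax exponent: $M$ strata of size $n$ are worth about $nM^{1/(K+1)}$ direct observations. The lower bounds use the known devices of moment matching (Lepski et al., 1999) and of mixing over the location of a perturbation (Ingster and Suslina, 2003). The main work is to construct random step functions with only $K$ jumps whose moments hide a smooth change of $f$ exactly.

Section 2 defines the estimator, Section 3 states the results, and Section 4 illustrates them for one jump. Section 5 lists what remains open. The proofs are in the Appendix.

## 2 A density estimator based on Haar coefficients

We observe independent variables $Y_{mi}$, $m\le M$, $i\le n$, where $Y_{mi}$ has the density (1) and law $P_m$. Put $N=nM$. Fix $s>0$, $H>0$, $B>1$ and an integer $K\ge1$, and write $\beta=s/(2s+1)$. We use three classes:

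- $\mathcal F$ consists of the densities on $[0,1]$ with $\|\log f\|_{C^s}\le H$. The norm bounds the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constant, of exponent $s-\lceil s\rceil+1$, of the last one.
- $\mathcal G_K$ consists of the right-continuous step functions with at most $K$ jumps and values in $[1,B]$.
- $\mathcal G_K^\uparrow$ consists of the nondecreasing members of $\mathcal G_K$.

Nothing is assumed about the spacing of the jumps, and they may be arbitrarily small. Unless stated otherwise, constants $c,C$ depend only on $s,H,B,K$.

Let $w=2^{-J}$ and $A_k=[(k-1)w,kw)$. The numbers $\int_{A_k}f$ are, up to normalization, the Haar scaling coefficients of $f$ at level $J$. A *chain of length $r$* is a sequence of cell indices $\mathbf k=(k_1<k_1'<\dots<k_r<k_r')$. For a density $\tilde f$ and a vector $\rho\in\mathbb R^r$, define

$$\rho_j(\tilde f)=\log\frac{\int_{A_{k_j'}}\tilde f}{\int_{A_{k_j}}\tilde f},\qquad d_{mj}(\rho)=\log\frac{P_m(A_{k_j'})}{P_m(A_{k_j})}-\rho_j .$$

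The $r$ pairs of cells span disjoint intervals, and at most $K$ of these intervals contain a jump of $g_m$. Hence, for the true density $f$:

**(F1)** In each stratum, $d_{mj}(\rho(f))=0$ for all but at most $K$ values of $j$.

**(F2)** If $g_m$ is nondecreasing, then $d_{mj}(\rho(f))\ge0$ for all $j$.

A product of $K+1$ independent contrasts therefore has mean zero in every stratum, wherever its jumps lie. We use bounded contrasts, so that large jumps do not inflate the variance.

Let $n\ge K+1$, and take $K+1$ disjoint groups of $\lfloor n/(K+1)\rfloor$ observations from each stratum. Given a chain of length $K+1$ and a vector $\rho$, mark the observations of group $j$ independently as follows. An observation in $A_{k_j'}$ receives $+1$ with probability $1/(1+e^{\rho_j})$. An observation in $A_{k_j}$ receives $-1$ with probability $e^{\rho_j}/(1+e^{\rho_j})$. All other marks are $0$. Let $\xi_{mj}$ be the conditional expectation, given the data, of the sign of the sum of these marks, and put

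$$T(\mathbf k,\rho)=\sum_{m=1}^M\prod_{j=1}^{K+1}\xi_{mj}.$$

Set $M_*=M/\log N$, and choose the smallest $J\ge0$ such that $w\le (nM_*^{1/(K+1)})^{-1/(2s+1)}$. Put

$$\kappa=\min(1,nw),\qquad \Theta=C_0\sqrt{M\kappa^{K+1}\log N},$$

where $C_0$ is a large constant. Call $\tilde f\in\mathcal F$ *accepted* if $T(\mathbf k,\rho(\tilde f))\le\Theta$ for every chain of length $K+1$. Our estimator is

$$\hat f\in\arg\min\{\tilde f(1)/\tilde f(0):\ \tilde f\ \text{accepted}\}, \tag{2}$$

with $\hat f=1$ if no density is accepted. The minimum is attained because $\mathcal F$ is compact. The estimator depends on the data only through cell counts, so it is measurable.

## 3 Results for stratified size-biased data

Fix any $p\in[1,\infty]$. For a class $\mathcal G$ of biasing functions, define

$$R_{n,M}(\mathcal G)=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \sup_{g_1,\dots,g_M\in\mathcal G}\mathbb E\|\hat f-f\|_p .$$

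All upper bounds are proved for $p=\infty$ and all lower bounds for $p=1$. The first result gives the critical stratum size.

**Theorem 3.1.** *Let $n$ be fixed and $M\to\infty$.*

*(a) $R_{n,M}(\mathcal G_K^\uparrow)\to0$ if and only if $n\ge K+1$.*

*(b) $R_{n,M}(\mathcal G_K)\to0$ if and only if $n\ge2K+1$. In that case $R_{n,M}(\mathcal G_K)\le C(\log M/M)^{\beta/(2K+1)}$.*

*Below either threshold, two different infinitely differentiable densities in $\mathcal F$, each combined with suitable random biasing functions, give exactly the same law of the data for every $M$.*

The next theorem allows the strata to grow.

**Theorem 3.2.** *For $n\ge K+1$ and $M\ge\max(2,\log^2n)$,*

$$c\,\big(nM^{1/(K+1)}\big)^{-\beta}\ \le\ R_{n,M}(\mathcal G_K^\uparrow)\ \le\ C\,\Big(n\,(M/\log N)^{1/(K+1)}\Big)^{-\beta}.$$

*The estimator (2) attains the upper bound. The lower bound holds for all $n,M\ge1$.*

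**Remark.** Spreading $N$ observations over $M$ differently biased strata thus reduces the effective sample size from $N$ to $N/M^{K/(K+1)}$, up to a logarithm.

For strata of bounded size and $s>1$, the logarithm cannot be removed.

**Theorem 3.3.** *Let $s>1$ and fix $n\ge K+1$. As $M\to\infty$, with constants that may also depend on $n$,*

$$R_{n,M}(\mathcal G_K^\uparrow)\asymp\Big(\frac{\log M}{M}\Big)^{\frac{s}{(2s+1)(K+1)}}.$$

The three theorems are proved in the Appendix.

## 4 Examples

**Example 1.** Let $K=1$ and let the biasing functions be nondecreasing. Each stratum then favors the values above one unknown threshold. One observation per stratum does not identify $f$, and two do.

Indeed, let $q(x,y)$ be the density of a pair from the same stratum, averaged over the strata. The mixed second difference of $q(x,y)/(\tilde f(x)\tilde f(y))$ over two disjoint intervals vanishes if $\tilde f=f$. It is positive if $f/\tilde f$ increases across both intervals. For $s=2$, Theorem 3.3 gives the rate $(\log M/M)^{1/5}$, against $M^{-2/5}$ for a direct sample and $p<\infty$.

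**Example 2.** Without monotonicity, two observations are not enough. For $\delta>0$, put $b=\sqrt{1+\delta}$ and

$$u(t)=1+\delta t,\qquad t'=\frac{(1+\delta)t}{1+\delta t}. \tag{3}$$

The map $t\mapsto t'$ is an increasing bijection of $[0,1]$. With $\tau$ uniform on $[0,1]$, let $g^0(t)$ jump from $1$ to $b$ at $t=\tau$, and let $g^1(t)$ jump from $1$ to $1/b$ at $t'=\tau$. For $t_1\le t_2$, direct calculation gives

$$\mathbb E\,g^0(t_1)g^0(t_2)=1+(b^2-b)t_1+(b-1)t_2=u(t_1)u(t_2)\,\mathbb E\,g^1(t_1)g^1(t_2).$$

After the reweighting (6) below, a flat density with upward jumps and a linear density with downward jumps therefore produce the same pairs.

Both $g^0$ and $ug^1$ start at $1$ and end at $b$, so setting $t_2=1$ shows that their means agree too. Lemma 6.5 with $r=2$ yields $R_{n,M}(\mathcal G_1)\ge c(nM^{1/3})^{-\beta}$. Hence the exponent in Theorem 3.1(b) is optimal for $K=1$.

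## 5 Concluding remarks

In this model, a bound on the number of size classes can replace all knowledge of the biasing functions. The bound must hold in every stratum, and our constants depend on it. The estimator uses $s,H,B,K$ and is defined by a search over $\mathcal F$. We make no claim about adaptation or computation.

Two rate questions remain open. For nondecreasing weights, a factor $(\log N)^{\beta/(K+1)}$ separates our bounds when $n$ grows or $s\le1$. For arbitrary weights and $K\ge2$, we have found the critical stratum size but not the minimax exponent.

## 6 Appendix

### A. Proofs of the upper bounds

For $f,\tilde f\in\mathcal F$, write $h=\log(f/\tilde f)$ and $\Delta=\max h-\min h$. Both functions are densities, so $h$ vanishes somewhere. Hence $\|h\|_\infty\le\Delta$ and $\|f-\tilde f\|_\infty\le C\Delta$.

**Lemma 6.1.** *For each $r$ there is a constant $\Lambda_0$ with the following property. Suppose that $\Delta\ge\Lambda_0w^s$, and that $h(y)-h(x)\ge\Delta/2$ for some $x<y$. Then some chain of length $r$ satisfies $\rho_j(f)-\rho_j(\tilde f)\ge\Delta/(8r)$ for all $j$.*

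*Proof.* Put $a=\Delta/(8r)$. Over a distance $2w$, the function $h$ varies by at most $Cw^s$ if $s\le1$. If $s>1$, it varies by at most $C\Delta^{1-1/s}w$, by the interpolation inequality $\|h'\|_\infty\le C\|h\|_\infty^{1-1/s}\|h\|_{C^s}^{1/s}$. For large $\Lambda_0$, both bounds are at most $a$.

The number $h_k=\log(\int_{A_k}f/\int_{A_k}\tilde f)$ is a value of $h$ on the closure of $A_k$. Thus $|h_{k+1}-h_k|\le a$. If $k_1$ and $k^*$ index the cells of $x$ and $y$, then $h_{k^*}\ge h_{k_1}+(4r-2)a$.

Let $k_j'$ be the first index after $k_j$ with $h_{k_j'}\ge h_{k_j}+a$, and let $k_{j+1}=k_j'+1$. By induction, $h_{k_j}\le h_{k_1}+3(j-1)a$ and $h_{k_j'}\le h_{k_1}+(3j-1)a$. The construction therefore produces $r$ pairs without passing $k^*$. Finally, $\rho_j(f)-\rho_j(\tilde f)=h_{k_j'}-h_{k_j}\ge a$. □

**Proof of the upper bound in Theorem 3.2.** Since $M\ge\log^2n$, bounded $M$ forces bounded $n$, and the claim is then trivial. So assume that $M$, and with it $M_*$, is large. The choice of $w$ gives

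$$w^s\sqrt{nw}\asymp M_*^{-1/(2K+2)},\qquad M_*\kappa^{K+1}\ge c. \tag{4}$$

*Step 1: the mean of a contrast.* Let $\rho\in[-2H,2H]^{K+1}$. This cube contains $\rho(\tilde f)$ for all $\tilde f\in\mathcal F$. The probabilities $p_\pm$ of the marks $\pm1$ in group $j$ of stratum $m$ satisfy $p_++p_-\asymp w$ and $p_+/p_-=e^d$, where $d=d_{mj}(\rho)$. The sum $S$ of the marks thus has $\mathbb P(S=l)=e^{dl}\,\mathbb P(S=-l)$, so

$$\mathbb E\xi_{mj}=\mathbb E\tanh(d|S|/2).$$

In particular, this mean is zero when $d=0$.

We have $\mathbb ES^2\ge cnw$ and, because the marks are independent and bounded, $\mathbb ES^4\le C((\mathbb ES^2)^2+\mathbb ES^2)$. The Paley–Zygmund inequality gives $\mathbb P(S^2\ge\mathbb ES^2/2)\ge c\kappa$. On this event the integer $S$ satisfies $|S|\ge c\max(1,\sqrt{nw})=c\sqrt{nw/\kappa}$. Therefore

$$\mathbb E\xi_{mj}\ge c\kappa\tanh\big(cd\sqrt{nw/\kappa}\big)\qquad\text{for } d\ge0. \tag{5}$$

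*Step 2: concentration.* The variable $\xi_{mj}$ is bounded by $1$ and vanishes unless its group meets the two cells. Hence $\mathbb E\xi_{mj}^2\le C\kappa$. The summands of $T$ are independent, bounded by $1$, and have variances at most $C\kappa^{K+1}$.

Moreover, $T$ and $\mathbb ET$ are $CN$-Lipschitz in $\rho$, and there are at most $N^C$ chains. Apply Bernstein's inequality on a grid of mesh $1/N$ in $\rho$. By (4), $\log N\le C\sqrt{M\kappa^{K+1}\log N}$. For large $C_0$ it follows that, with probability at least $1-1/N$,

$$|T(\mathbf k,\rho)-\mathbb ET(\mathbf k,\rho)|\le\Theta\quad\text{for all }\mathbf k\text{ and }\rho.$$

We work on this event.

*Step 3: the error.* By (F1) and the independence of the groups, $\mathbb ET(\mathbf k,\rho(f))=0$. So $f$ is accepted, and (2) gives $h(1)\ge h(0)$ for $h=\log(f/\hat f)$.

It follows that $h$ rises by at least $\Delta/2$ on some interval. This is clear if a minimizer precedes a maximizer. Otherwise, the rises from $0$ to a maximizer and from a minimizer to $1$ add up to at least $\Delta$.

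Suppose that $\Delta\ge\Lambda w^s$ for a fixed $\Lambda\ge\Lambda_0$. Lemma 6.1 and (F2) give a chain with $d_{mj}(\rho(\hat f))\ge c\Lambda w^s$ for all $m$ and $j$. By (4), $w^s\sqrt{nw/\kappa}\to0$ as $M\to\infty$. Thus, for large $M$, (5) shows that at $\rho=\rho(\hat f)$

$$\mathbb ET(\mathbf k,\rho)\ge M\big(c\Lambda\sqrt\kappa\,M_*^{-1/(2K+2)}\big)^{K+1}=(c\Lambda)^{K+1}\sqrt{M\kappa^{K+1}\log N}.$$

For large $\Lambda$ this exceeds $2\Theta$, which contradicts the acceptance of $\hat f$. Hence $\Delta\le\Lambda w^s$, and the risk is at most $Cw^s+C/N\le Cw^s$. □

This also proves sufficiency in Theorem 3.1(a) and the upper bound in Theorem 3.3.

**Proof of sufficiency in Theorem 3.1(b).** Put $r=2K+1$ and take $w\asymp(\log M/M)^{1/(r(2s+1))}$. Consider the array

$$F(l_1,\dots,l_r)=\frac1M\sum_m\prod_{j=1}^rP_m(A_{l_j})\asymp w^r.$$

Estimate it by the frequencies of the events $\{Y_{m1}\in A_{l_1},\dots,Y_{mr}\in A_{l_r}\}$. By Bernstein's inequality, with probability at least $1-1/M$ all errors are at most

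$$\eta=C\sqrt{w^r\log M/M}\asymp w^{r(s+1)}.$$

Choose any $\tilde f\in\mathcal F$ and $\tilde g_1,\dots,\tilde g_M\in\mathcal G_K$ whose array $\tilde F$ is within $\eta$ of the frequencies, and take $\tilde f=1$ if there are none. On the event above, $|F-\tilde F|\le2\eta$.

Suppose that $\Delta\ge\Lambda_0w^s$. Apply Lemma 6.1 to $(f,\tilde f)$ or to $(\tilde f,f)$. It gives a chain of length $r$ with $|\rho_j(f)-\rho_j(\tilde f)|\ge c\Delta$ for all $j$.

Let $D_j$ act on the $j$th index of an array by taking the value at $k_j'$ minus $e^{\rho_j(f)}$ times the value at $k_j$. Define $\tilde D_j$ in the same way from $\tilde f$. The difference $\tilde D_j-D_j$ is a multiple of evaluation at $k_j$, with coefficient at least $c\Delta$ in absolute value. Hence

$$\Big|\prod_{j=1}^r(\tilde D_j-D_j)F\Big|\ge(c\Delta w)^r.$$

Expand the product. Each term contains at least $K+1$ factors $D_j$ or at least $K+1$ factors $\tilde D_j$. By (F1), terms of the first kind annihilate $F$ and terms of the second kind annihilate $\tilde F$. The left side is therefore at most $C\eta$. So in all cases $\Delta\le Cw^s$, which is the stated rate. □

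### B. Random step functions with matching moments

Write $g^{\otimes k}(\mathbf t)=\prod_{j\le k}g(t_j)$. By symmetry, it suffices to consider such products on the simplex $0\le t_1\le\dots\le t_k\le1$.

Let $\tau_1,\dots,\tau_K$ be independent and uniform on $[0,1]$, and put $Z(t)=\#\{i:\tau_i\le t\}$. Let $\zeta=(\zeta_0,\dots,\zeta_K)$ be a bounded random vector, independent of $Z$. Then $t\mapsto\zeta_{Z(t)}$ is a step function with at most $K$ jumps. For a bounded function $\phi$, put

$$\Gamma_\phi(\mathbf t)=\mathbb E\Big[\phi(\zeta)\prod_{j=1}^k\zeta_{Z(t_j)}\Big].$$

**Lemma 6.2.** *Consider either of the following cases.*

*(a) The vector $\zeta$ has a density, and $\mathcal P$ is the space of polynomials in $t_1,\dots,t_k$ of total degree at most $K$.*

*(b) We have $\zeta_0=0$ and $\zeta_K=1$, the other coordinates (if any) have a density, and $\mathcal P$ consists of those polynomials of total degree at most $K$ that vanish when $t_1=0$.*

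*Then every $\Gamma\in\mathcal P$ equals $\Gamma_\phi$ on the simplex, for some bounded $\phi$. If $\Gamma$ is close enough to $\Gamma_1$, then $\phi$ can be taken positive.*

*Proof.* We have

$$\Gamma_\phi(\mathbf t)=\sum_{0\le i_1\le\dots\le i_k\le K}\mathbb E[\phi\,\zeta_{i_1}\cdots\zeta_{i_k}]\ \mathbb P\big(Z(t_1)=i_1,\dots,Z(t_k)=i_k\big).$$

These probabilities are the multinomial probabilities in the $k+1$ spacings of $\mathbf t$. They form the Bernstein basis of the polynomials of degree at most $K$ on the simplex. Those with $i_1\ge1$ form a basis of the subspace in (b).

In either case, the corresponding monomials $\zeta_{i_1}\cdots\zeta_{i_k}$ are distinct monomials in the free coordinates. They are therefore linearly independent in $\mathcal L_2$. Hence $\phi\mapsto\Gamma_\phi$ is a linear bijection from their span onto $\mathcal P$. Take $\phi$ to be $1$ plus the preimage of $\Gamma-\Gamma_1$. □

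We apply the lemma to functions $\theta_0+\sum_{i=1}^K\theta_i\mathbf 1\{\tau_i\le t\}$. Here $(\theta_0,\dots,\theta_K)$ is independent of the $\tau_i$, and its law is invariant under permutations of $\theta_1,\dots,\theta_K$. Sorting the $\tau_i$ shows that such a function has the form $\zeta_{Z(t)}$, with $\zeta$ independent of $Z$. Below, $u$ and $t'$ are as in (3).

**Proposition 6.3.** *For all small $\delta$ there are random nondecreasing step functions $g^0,g^1$, with at most $K$ jumps and values in $[1,1+C\delta]$, such that $g^0$ and $ug^1$ have the same nonrandom values at $0$ and $1$ and the same mixed moments up to order $K$.*

*Proof.* Let $V(t)=\sum_{i=1}^K\theta_i\mathbf 1\{\tau_i\le t\}$, with $(\theta_1,\dots,\theta_K)$ uniform on the set of probability vectors. This is case (b) of Lemma 6.2. For a nonempty index set $A$,

$$\mathbb E\prod_{j\in A}\mathbf 1\{\tau_i\le t_j\}=t_{\min A}.$$

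Every mixed moment of $V$ is therefore affine in each variable on the simplex.

For a constant $\lambda\ge1$, define

$$g^1(t)=1+\lambda\delta V(t'),\qquad V^*(t)=\frac{u(t)g^1(t)-1}{u(1)g^1(1)-1}=\frac{t+\lambda u(t)V(t')}{1+\lambda+\lambda\delta}.$$

Both $u(t)$ and $u(t)t'$ are affine in $t$. Hence $\Gamma=\mathbb E(V^*)^{\otimes K}$ is affine in each of its $K$ variables, and has total degree at most $K$. It vanishes when $t_1=0$ and equals $1$ at $(1,\dots,1)$.

We also have $|V^*(t)-V(t')|\le C(1/\lambda+\delta)$ and $|t'-t|\le\delta$. So $\Gamma$ is close to $\Gamma_1=\mathbb EV^{\otimes K}$ when $\lambda$ is a large constant and $\delta$ is small. Lemma 6.2 gives $\Gamma=\Gamma_\phi$ with $\phi>0$, and evaluation at $(1,\dots,1)$ gives $\mathbb E\phi=1$.

Draw $\zeta$ from its law reweighted by $\phi$, and put $g^0(t)=1+(u(1)g^1(1)-1)\zeta_{Z(t)}$. The moments of order $K$ of $\zeta_{Z(t)}$ and $V^*$ agree. Setting some $t_j=1$ gives the lower orders. □

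**Proposition 6.4.** *For all small $\delta$ there are nonzero finite positive measures $\pi_0,\pi_1$ on $\mathcal G_K$ such that*

$$\int g^{\otimes2K}d\pi_0=u^{\otimes2K}\int g^{\otimes2K}d\pi_1 .$$

*Proof.* Take $k=2K$ and the step function

$$z+\sum_{i=1}^K\theta_i\big(\mathbf 1\{\tau_i\le t\}-\tfrac12\big).$$

Here $z$ is uniform on a short interval around $(1+B)/2$, the $\theta_i$ are uniform on a short interval symmetric about $0$, and all variables are independent. The values lie in $[1,B]$, and case (a) of Lemma 6.2 applies.

The odd moments of $\theta_i$ vanish. For an even number of indices $j_1<\dots<j_{2l}$,

$$\mathbb E\prod_{a=1}^{2l}\big(\mathbf 1\{\tau_i\le t_{j_a}\}-\tfrac12\big)=4^{-l}\Big(1-2\sum_{a=1}^l(t_{j_{2a}}-t_{j_{2a-1}})\Big).$$

Hence $\Gamma_1$ is a linear combination of products of $l\le K$ differences $t_a-t_b$ that involve $2l$ distinct indices. For each such product, choose $K-l$ of the remaining $2K-2l$ indices, and multiply by $u(t_j)$ for each chosen index $j$. Call the resulting polynomial $\Gamma$. It has total degree at most $K$.

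Now divide $\Gamma$ by $u^{\otimes2K}$, and use

$$\frac{t_a-t_b}{u(t_a)u(t_b)}=\frac{t_a'-t_b'}{1+\delta},\qquad \frac1{u(t_j)}=1-\frac{\delta t_j'}{1+\delta}.$$

Each term becomes a product of $l$ differences and of $K-l$ affine factors, one for each index that was not chosen. So $\Gamma/u^{\otimes2K}=\tilde\Gamma(\mathbf t')$ for a polynomial $\tilde\Gamma$, again of total degree at most $K$.

Both $\Gamma$ and $\tilde\Gamma$ tend to $\Gamma_1$ as $\delta\to0$. By Lemma 6.2 they equal $\Gamma_\phi$ and $\Gamma_{\tilde\phi}$, with $\phi,\tilde\phi>0$. Let $\pi_0$ and $\pi_1$ be the laws of $\zeta_{Z(t)}$ and $\zeta_{Z(t')}$, weighted by $\phi$ and $\tilde\phi$ respectively. □

### C. Proofs of the lower bounds

Fix an infinitely differentiable function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and increases strictly in between. For a window $I\subset[1/3,2/3]$ of length $w$, let $U_I$ be this function translated and dilated so that it rises on $I$. We transfer the constructions above by setting $t=U_I(y)$. In particular, $u_I=1+\delta U_I$.

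If $\delta\le cw^s$ with $c$ small, the densities proportional to $u_I$ and to $1/u_I$ belong to $\mathcal F$. Each is at $\mathcal L_1$ distance at least $c'\delta$ from $f_0=1$.

We draw $g_1,\dots,g_M$ independently from a prior. Suppose that the law of the data under such alternatives, possibly mixed over $I$, has $\chi^2$ divergence at most $1/2$ from the law under $f_0$. Le Cam's method (Tsybakov, 2009, Chapter 2) then bounds the minimax risk below by a constant times $\delta$.

We also use the following observation. If $\pi$ is a nonzero finite positive measure on biasing functions, the prior proportional to $(\int gf)^n\,\pi(dg)$ gives each stratum a joint density

$$\text{proportional to}\quad f^{\otimes n}\int g^{\otimes n}\,d\pi. \tag{6}$$

**Proof of necessity in Theorem 3.1.** Take $w=1/3$ and a small fixed $\delta$. It suffices to treat $n=K$ in (a) and $n=2K$ in (b), since observations can be discarded. By Proposition 6.3 or 6.4, the expression (6) is the same, up to a constant, for $f_0$ and for $f_1\propto u_I$. The two laws of the data coincide for every $M$. □

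**Lemma 6.5.** *Suppose that for all small $\delta$ there are random functions $g^0,g^1$ with $|g^0-1|,|g^1-1|\le C\delta$, each a constant multiple of a member of $\mathcal G\in\{\mathcal G_K,\mathcal G_K^\uparrow\}$. Suppose also that $g^0$ and $ug^1$ have the same nonrandom values at $0$ and $1$ and the same mixed moments up to order $r$. Then, for all $n,M\ge1$,*

$$R_{n,M}(\mathcal G)\ge c\,(nM^{1/(r+1)})^{-\beta},$$

*where $c$ may also depend on $r$.*

*Proof.* Take $w=\frac13(nM^{1/(r+1)})^{-1/(2s+1)}$ and $\delta=c_2w^s$, with $c_2$ small. Under hypothesis $0$, let $f=f_0$ and $G=g^0\circ U_I$. Under hypothesis $1$, let $f\propto u_I$ and $G=(ug^1)\circ U_I$. A stratum has joint density

$$p_\iota=\mathbb E_\iota\Big(G\Big/\!\int G\Big)^{\otimes n},\qquad\iota=0,1.$$

Under both hypotheses $G=\gamma+e$, with the same nonrandom $\gamma$, where $|\gamma-1|\le C\delta$ and $|e|\le C\delta\mathbf 1_I$.

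Put $\varrho=c_1(nw\delta^2)^{-1/2}$, with $c_1$ small. Taking $c_2\le c_1$ ensures that $\varrho\ge1$. For complex $z$ with $|z|\le\varrho$ we have $|z\int e|\le Cc_1\le1/2$. Hence

$$G_z=\frac{\gamma+ze}{\int(\gamma+ze)}$$

is analytic in $z$, integrates to $1$, and satisfies $|G_z-G_0|\le C|z|\delta(\mathbf 1_I+w)$.

Let $q=\exp\mathbb E_0\log G_1$. Jensen's inequality gives $p_0\ge q^{\otimes n}$. The bound on $G_1-G_0$ gives

$$|q-G_0|\le C\delta(\mathbf 1_I+w),\qquad 0\le\mathbb E_0G_1-q\le C\delta^2(\mathbf 1_I+w)^2.$$

Consequently,

$$\int\frac{|G_z|^2}{q}=2-\int q+\int\frac{|G_z-q|^2}{q}\le1+C\varrho^2w\delta^2\le1+\frac Cn .$$

The map $z\mapsto\mathbb E_1G_z^{\otimes n}-\mathbb E_0G_z^{\otimes n}$, with values in $\mathcal L_2(1/q^{\otimes n})$, is thus analytic and bounded by a constant on $|z|\le\varrho$. The coefficient of $z^k$ in $G_z^{\otimes n}$ is a polynomial of degree $k$ in the values of $e$ and in $\int e$. By moment matching, the map has a zero of order at least $r+1$ at the origin. Schwarz's lemma at $z=1$ yields

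$$\chi^2(p_1,p_0)\le\int\frac{(p_1-p_0)^2}{q^{\otimes n}}\le C\varrho^{-2(r+1)}\le\frac{C(c_2/c_1)^{2(r+1)}}{M}.$$

For small $c_2$, the divergence for all $M$ strata is at most $1/2$. □

Lemma 6.5 with $r=K$, together with Proposition 6.3, proves the lower bound in Theorem 3.2.

**Proof of the lower bound in Theorem 3.3.** To gain the logarithm, we must also hide the location of the window. We do so by placing rare large jumps in many windows. Constants may now depend on $n$, and $M$ is large. Put

$$w=\Big(\frac{\log M}{M}\Big)^{\frac1{(K+1)(2s+1)}},\qquad\delta=c_2w^s,\qquad\alpha=\tfrac12\min(s-1,1).$$

Take $Q=\lfloor w^{-\alpha}\rfloor$ disjoint windows of length $w$ in $[1/3,2/3]$.

For $\mathbf y\in[0,1]^n$, let $E_{\tau,v}(\mathbf y)=(1+v)^{\#\{i:y_i\ge\tau\}}$. If a step function $g$ starts at $1$ and is multiplied by $1+v_a$ at $\tau_a$, then $g^{\otimes n}=\prod_aE_{\tau_a,v_a}$. We call $v_a$ the *size* of the jump.

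*Step 1: the null hypothesis.* Fix distinct positive *large* sizes $b_1,\dots,b_{n-1}$ with $(1+b_i)^K\le B$. Let $\lambda$ be a large constant, chosen in Step 3. Define a measure on locations and sizes by

$$\nu=\lambda^2\delta^2\Big(\sum_IdU_I\Big)\otimes\big(\text{counting measure on }\{b_1,\dots,b_{n-1}\}\big).$$

Put

$$X=\int E_{\tau,b}\,d\nu,\qquad\Psi_0=\sum_{l=0}^K\frac{X^l}{l!}.$$

The term $X^l/l!$ is a positive mixture of functions $g^{\otimes n}$ with $l$ jumps. By (6), $p_0\propto\Psi_0$ is a possible stratum density under $f_0$.

*Step 2: signed alternatives.* Fix a window $I$ and let $1\le j\le K$. Apply Lemma 6.2(b), with $j$ in place of both $K$ and $k$ and with increasing levels $\zeta$, to the polynomial $t_1\cdots t_j$. This gives a bounded function $\phi_j$, independent of $\delta$ and $\lambda$. Setting some variables equal to $1$, we get

$$\mathbb E\Big[\phi_j\prod_{a=1}^i\zeta_{Z(t_a)}\Big]=t_1\cdots t_i,\qquad0\le i\le j. \tag{7}$$

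Let $g=1+\delta\zeta_{Z(U_I)}$ and $W_j=\mathbb E[\phi_jg^{\otimes n}]$, and set $W_0=1$.

The difference $g-u_I$ is at most $\delta$ in absolute value and vanishes outside $I$. By (7), its $\phi_j$-weighted moments of orders $1,\dots,j$ vanish. Expanding $(u_I+(g-u_I))^{\otimes n}$ gives, for $j\ge1$,

$$\big|W_j/u_I^{\otimes n}-1\big|\le C\delta^{j+1}\,\mathbf 1\{\text{at least }j+1\text{ coordinates lie in }I\}. \tag{8}$$

For $j=0$, the left side is at most $C\delta$ everywhere. Define

$$\Psi_I=\sum_{l=0}^K\frac{X^l}{l!}\,W_{K-l}.$$

This is a signed mixture of functions $g^{\otimes n}$ with at most $K$ jumps.

*Step 3: $\Psi_I$ is also a positive mixture.* In this step, implied constants do not depend on $\lambda$, and $\delta\le\lambda^{-2}$.

The function $E_{\tau,v}$ is a polynomial of degree at most $n$ in $v$. Let $L_b$ be the Lagrange polynomials for the $n+1$ nodes $0$, $b_0=\lambda\delta$ and $b_1,\dots,b_{n-1}$. Then $E_{\tau,v}=\sum_bL_b(v)E_{\tau,b}$.

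The $a$th jump of the function $g$ in $W_j$ has size $v=\delta(\zeta_a-\zeta_{a-1})/(1+\delta\zeta_{a-1})\in[0,\delta]$. The product formula for $L_b$ gives

$$L_0(v)=1+O(\lambda^{-1}),\qquad L_{b_0}(v)=\frac{\zeta_a-\zeta_{a-1}}{\lambda}\big(1+O(\lambda^{-1})\big),\qquad L_{b_i}(v)=O(\lambda\delta^2)\quad(i\ge1).$$

Substitute this expansion for every jump in every $W_j$. Each such jump is then deleted, or becomes a *small* jump of size $b_0$, or becomes a large jump. We obtain a signed measure on configurations of $i$ small and $l$ large jumps, with $i+l\le K$. We compute its density with respect to $(dU_I)^{\otimes i}\otimes\nu^{\otimes l}$, listing the locations of each kind in increasing order.

First consider the term $X^lW_{K-l}/l!$. It contributes when $i$ jumps of $W_{K-l}$ become small and the others are deleted. Take differences in (7) over $i$ disjoint intervals. This shows that the $\phi_{K-l}$-weighted intensity of ordered $i$-tuples of jumps, each tuple counted with the product of its increments $\zeta_a-\zeta_{a-1}$, is Lebesgue measure in the variable $t$. The function $\phi_{K-l}$ is bounded, and so are the joint densities of the jump locations in the variable $t$. The contribution is therefore $\lambda^{-i}(1+O(\lambda^{-1}))$. For $l=K$ we have $i=0$, and the contribution is exactly $1$.

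A term $X^{l'}W_{K-l'}/l'!$ with $l'<l$ must turn $l-l'$ jumps into large ones. Each has weight $O(\lambda\delta^2)$, against the factor $\lambda^2\delta^2$ in $\nu$. Such a term contributes $O(\lambda^{-i-1})$. Terms with $l'>l$ contribute nothing.

The density is thus $\lambda^{-i}(1+O(\lambda^{-1}))$, which is positive for a large fixed $\lambda$. All the configurations lie in $\mathcal G_K^\uparrow$. By (6), $p_I\propto\Psi_I/u_I^{\otimes n}$ is a possible stratum density under $f_I\propto1/u_I$.

*Step 4: the divergence.* Put $\varepsilon=(\delta\sqrt w)^{K+1}$, so that $M\varepsilon^2=c_2^{2K+2}\log M$. Since $s-\alpha\ge1+\alpha$, we have $0\le X\le C\delta^2Q\le C\delta w^{1+\alpha}$. In particular, $1\le\Psi_0\le2$. Write

$$\frac{\Psi_I}{u_I^{\otimes n}}-\Psi_0=\sum_{l=0}^KR_{I,l},\qquad R_{I,l}=\frac{X^l}{l!}\Big(\frac{W_{K-l}}{u_I^{\otimes n}}-1\Big).$$

By (8),

$$\|R_{I,0}\|_2\le C\varepsilon,\qquad\|R_{I,0}\|_1\le Cw\varepsilon,\qquad\|R_{I,l}\|_2\le Cw^\alpha\varepsilon\quad(1\le l<K).$$

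The last bound also holds for $l=K$, because $|R_{I,K}|\le C\delta^{K+1}w^{K(1+\alpha)}$ and $K\ge(K+1)/2$. After normalization, $p_I-p_0$ is therefore a bounded multiple of $R_{I,0}$ plus a function of $\mathcal L_2$ norm at most $Cw^\alpha\varepsilon$.

For $I\ne I'$, the supports of $R_{I,0}$ and $R_{I',0}$ overlap in a set of measure at most $Cw^{2K+2}$. Hence

$$\Big|\int\frac{(p_I-p_0)(p_{I'}-p_0)}{p_0}\Big|\le\begin{cases}C\varepsilon^2,&I=I',\\ Cw^\alpha\varepsilon^2,&I\ne I'.\end{cases}$$

For a uniformly chosen window, it follows that

$$\chi^2\Big(\frac1Q\sum_Ip_I^{\otimes M},\ p_0^{\otimes M}\Big)\le\frac{e^{CM\varepsilon^2}}{Q}+e^{CMw^\alpha\varepsilon^2}-1 .$$

The constant $C$ does not depend on $c_2\le1$, and $Q$ grows like a power of $M/\log M$. The right side thus tends to $0$ when $c_2$ is small. Le Cam's method gives $R_{n,M}(\mathcal G_K^\uparrow)\ge c\delta$, as claimed. □
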